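# Stochastically Optimal Online Friends Partitioning: Exact with Ranks, Tight Rates without Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online partitioning of $n$ agents into coalitions of size at most $\alpha$, where friendships follow the Chung-Lu-Vu (CLV) model and are hidden when an agent is placed. Cohen and Agmon (ECAI 2024) state that their greedy algorithm stochastically dominates every online algorithm in this model. We show that this statement is false, and we determine what holds in its place. Given the rank of each arriving agent's weight, a different algorithm stochastically maximizes the social welfare, even against competitors that know all weights, choose the arrival order, and observe the friendships among agents already placed. This extends to all monotone totally positive kernels. Without ranks or any other knowledge of the future, a deterministic algorithm loses $O(\alpha^{5/3}n^{1/3})$ expected welfare to these competitors in the CLV model. For weights bounded away from $0$ and $1$, it dominates them up to an error of $O(\alpha^{7/6}n^{-1/6})$ in probability. Both rates, the second capped at $1$, are optimal among randomized algorithms once $n/\alpha$ exceeds an absolute constant.

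## 1 Introduction

Students reach a summer school one by one, and each is given a bed in a shared room on the spot. The staff would like roommates to be friends, but all they have is an estimate of how sociable each student is. If a very sociable student is sent to the first free bed, she may end up among strangers. If she is given a new room, the companions it was reserved for may never come. How should the rooms be filled?

Cohen and Agmon [9] formalized such questions as online coalition formation with uncertain friendships. Their main result concerns the CLV model [7], where agent $i$ has a weight $p_i\in[0,1]$ and agents $i,j$ are friends with probability $p_ip_j$. It asserts that the greedy algorithm *Maximum Predicted Coalitional Friends* (MPCF) stochastically dominates every online algorithm, both in social welfare and in the utility of each agent [9, Theorem 5].

This assertion cannot be strengthened as it stands, because it is false. MPCF can obtain an arbitrarily small fraction of the attainable welfare, and no algorithm has the agent-wise property (Theorem 1). We therefore ask which algorithms do satisfy the welfare guarantee, and what information they need. We give three answers.

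1. **Exact dominance.** The algorithm *Ranked Coalitions* (RC) needs only the rank of each arriving agent among all $n$ weights. It stochastically maximizes welfare against a larger class of competitors than that of [9], and on a larger class of random graphs (Theorem 6).
2. **The limits of exact dominance.** Let the edge probabilities be $f(p_ip_j)$, with $f$ continuous and strictly increasing. A stochastically optimal algorithm exists for all weights if and only if $\log f(e^u)$ is convex (Theorem 7).
3. **Tight rates without lookahead.** The algorithm *Adaptive Weight Cells* (AWC) knows neither $n$ nor any future weight. In the CLV model it satisfies the dominance inequality up to an additive $200(\alpha^4\rho^4/\sigma)^{1/3}$, where $\rho$ is the largest weight and $2\sigma>0$ is the standard deviation of the optimal welfare (Theorem 11). For $n/\alpha$ above an absolute constant, its worst-case error and regret are optimal up to constants at every scale of the weights. The lower bound covers randomized algorithms that have all the information MPCF uses (Theorem 13).

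## 2 Related Work

Flammini et al. [12] studied online welfare maximization with bounded coalitions when edges are revealed upon arrival, and Levinger et al. [16] treated the offline problem. Other online models involve random arrivals or dissolution [2, 4], stability [3], delays [8], and learning types over repeated rounds [11]. Hidden CLV friendships were introduced in [9], and we know of no later work that revisits its optimality theorem. That theorem parallels a result of Aamand et al. [1] on bipartite matching with revealed edges, which our counterexamples do not affect.

Our exact result is closest to the theory of optimal assembly. Derman et al. [10] and Hwang and Rothblum [13] showed that grouping the best parts together maximizes the reliability of systems of series modules. This covers CLV graphs with $\alpha=2$ and competitors that see no edges. For $\alpha\ge3$, one agent affects several edges, so edges are no longer separate modules.

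Several of our tools are classical, and we include their proofs for completeness. Lemma 2 is a rearrangement inequality of the kind known for anti-Monge assignment problems [5, 6], and it uses the matrix decomposition from that literature. Lemma 5 is an adaptive version of a comparison theorem of Pledger and Proschan [20]. Its inductive step, Lemma 4, is a standard majorization device (see [17]).

Dyadic cells and nearest-neighbor lower bounds appear in Kanoria's work on dynamic spatial matching [14]. Refining cells on demand is familiar from metric bandits [15], and balancing accumulated cost against an opening cost is familiar from online facility location [18]. We adapt these ideas to coalitions that must be filled, under adversarial weights.

## 3 Online Partitioning with Hidden Friendships

The agents $N=[n]$ arrive in the order $1,\dots,n$. Each must irrevocably join an existing coalition or start a new one. All partitions have coalitions of size at most $\alpha\ge2$. The utility $v_i$ of agent $i$ is her number of friends in her coalition.

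Let $P(\pi)$ be the set of *internal pairs* of a partition $\pi$, that is, the unordered pairs of agents who share a coalition. If $X(\pi)$ of these pairs are friends, the social welfare is $\mathcal{SW}(\pi)=2X(\pi)$. We write $\mathcal{SW}(\mathcal A)$ for the welfare of the output of an algorithm $\mathcal A$.

In the CLV model with weights $\mathbf p\in[0,1]^n$, the pairs $\{i,j\}$ are friends independently, with probabilities $q_{ij}=p_ip_j$. The predictor of [9] is $\varphi_i(C)=p_i\sum_{j\in C}p_j$. We distinguish three levels of information.

- A **causal** algorithm places agent $t$ knowing only $\alpha$ and $p_1,\dots,p_t$. This corresponds to querying the predictor on agents who have arrived (see also Remark 1). MPCF additionally queries $\varphi_i(N)$ for such agents, which reveals only $\sum_jp_j$.
- A **rank-augmented** algorithm is told the rank of $p_t$ in $\mathbf p$ when $t$ arrives. The largest weight has rank $1$, and ties are broken by index. Ranks are available, for instance, if the predicted degrees $\varphi_i(N)$ are known in advance.
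- An **informed** algorithm knows $\mathbf p$ and adaptively chooses which agent to place next. After each placement, it sees all friendships among the agents placed so far.

Algorithms may be randomized. None of them sees an agent's friendships before placing her. Every online algorithm in the hidden-friendship CLV setting of [9] is a special case of an informed algorithm.

**Definition 1.** (Gap and Regret) *With suprema taken over informed algorithms $\mathcal B$ and thresholds $k$, let*
$$\operatorname{gap}(\mathcal A,\mathbf p)=\sup_{\mathcal B,k}\big(\mathbb P[\mathcal{SW}(\mathcal B)\ge k]-\mathbb P[\mathcal{SW}(\mathcal A)\ge k]\big),$$
$$\mathrm{OPT}=\sup_{\mathcal B}\mathbb E[\mathcal{SW}(\mathcal B)],\qquad \operatorname{Reg}(\mathcal A,\mathbf p)=\mathrm{OPT}-\mathbb E[\mathcal{SW}(\mathcal A)].$$
*We call $\mathcal A$ stochastically optimal for $\mathbf p$ if its gap is $0$.*

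The *sorted partition* $\pi^\star$ groups the ranks $1,\dots,\alpha$, then the ranks $\alpha+1,\dots,2\alpha$, and so on. We write
$$\mu(\pi)=\sum_{e\in P(\pi)}q_e,\qquad \mu^\star=\mu(\pi^\star),\qquad \sigma^2=\operatorname{Var}X(\pi^\star),\qquad \rho=\max_ip_i.$$

## 4 Maximizing Social Welfare

Our first algorithm builds $\pi^\star$ online.

> **Algorithm 1: Ranked Coalitions (RC)**
> 1. When an agent of rank $r$ arrives, put her in the coalition labeled $\lceil r/\alpha\rceil$, creating it if necessary.

Our second algorithm imitates RC without knowing the ranks. For $\mathbf x\in\mathbb R^n$, define the *loss* of a coalition and of a partition by
$$L_{\mathbf x}(C)=\alpha\sum_{i\in C}x_i^2-\Big(\sum_{i\in C}x_i\Big)^2,\qquad L_{\mathbf x}(\pi)=\sum_{C\in\pi}L_{\mathbf x}(C).$$
AWC divides $(0,1]$ into intervals called *cells*, and it groups agents whose weights lie in the same cell. A cell is halved once it has caused enough loss. Only cells that have received an agent need to be stored.

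> **Algorithm 2: Adaptive Weight Cells (AWC)**
> 1. Start with the cells $(2^{-h},2^{1-h}]$ for $h\ge1$. Every new cell has account $0$ and no open coalition.
> 2. When agent $t$ arrives with $p_t=0$, leave her alone. Otherwise, let $I=(a,b]$ be the current cell containing $p_t$, and perform steps 3–5.
> 3. Add $t$ to the open coalition $C$ of $I$, creating it if there is none.
> 4. If $|C|=\alpha$, close $C$ and add $L_{\mathbf p}(C)$ to the account of $I$.
> 5. If this account is at least $\alpha^2b^2/4$, *split* $I$: replace it by its two halves.

### 4.1 Suboptimality of MPCF

MPCF starts a new coalition only if no coalition with free space has a positive predicted number of friends. When all weights are positive, it therefore fills coalitions one at a time in arrival order.

Already for $\alpha=2$ and $\mathbf p=(1,\frac12,1)$, it reaches welfare $2$ with probability $\frac12$, whereas pairing agents $1$ and $3$ always does. The failure can be much larger.

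**Theorem 1.** (**Failure of Greedy and of Agent-Wise Dominance**) *Consider the CLV model with any $\alpha\ge2$.*

1. *Let $0<\varepsilon<1/\alpha$, let $n$ be a multiple of $\alpha^2$, and put $k=n(\alpha-1)/\alpha$. For some $\mathbf p\in\{\varepsilon,1\}^n$, a causal algorithm always has welfare at least $k$, while $\mathbb E[\mathcal{SW}(\mathrm{MPCF})]\le\alpha\varepsilon k$. Hence $\operatorname{gap}(\mathrm{MPCF},\mathbf p)\ge1-\alpha\varepsilon$.*
2. *For some $\mathbf p$, no algorithm stochastically maximizes the utilities of all agents simultaneously.*

*Proof.* (1) Let $p_t=1$ if $t\equiv1\pmod\alpha$, and $p_t=\varepsilon$ otherwise. Grouping the $n/\alpha$ agents of weight $1$ among themselves yields welfare $k$. MPCF separates all of them, so each of its internal pairs has probability at most $\varepsilon$. Its expected welfare is thus at most $n(\alpha-1)\varepsilon=\alpha\varepsilon k$. Markov's inequality gives the bound on the gap.

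(2) Take $\alpha+1$ agents of weight $1$. For each agent, some online algorithm always gives her utility $\alpha-1$. No partition does so for all agents. □

The argument in [9] breaks at its inequality (10), which applies Lemma 3 of that paper in the reverse direction.

### 4.2 Optimality of RC for the CLV Model and Beyond

In this subsection, edges are independent with probabilities $q_{ij}=W(p_i,p_j)$, and the notions of Section 3 refer to this random graph.

**Definition 2.** (Monotone Totally Positive Kernel) *A symmetric function $W:[0,1]^2\to[0,1]$ is monotone totally positive if it is nondecreasing in each argument and*
$$W(x,y)W(x',y')\ge W(x,y')W(x',y)\qquad\text{whenever }x\ge x'\text{ and }y\ge y'.$$

Only this order-two condition is required. Examples are the CLV kernel $xy$ and the kernel $\min\{x,y\}$. In the next two lemmas, agents are labeled by their ranks.

**Lemma 2.** *Let $g:[n]^2\to[0,\infty)$ be symmetric and nonincreasing in each argument. Suppose that $g(a,b)+g(a+1,b+1)\ge g(a+1,b)+g(a,b+1)$ for all $a,b<n$. Then $\pi^\star$ maximizes $\sum_{\{i,j\}\in P(\pi)}g(i,j)$.*

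*Proof.* Set $g=0$ when an argument equals $n+1$. For $a,b\in[n]$, let
$$d(a,b)=g(a,b)-g(a+1,b)-g(a,b+1)+g(a+1,b+1).$$
The hypotheses give $d\ge0$, and telescoping gives $g(i,j)=\sum_{a\ge i,\,b\ge j}d(a,b)$. Therefore
$$\sum_ig(i,i)+2\sum_{\{i,j\}\in P(\pi)}g(i,j)=\sum_{a,b}d(a,b)\sum_{C\in\pi}|C\cap[a]|\,|C\cap[b]|.$$
It suffices to show that $\pi^\star$ maximizes each inner sum.

Let $(u_s)$ and $(w_s)$ list the numbers $|C\cap[a]|$ and $|C\cap[b]|$ in nonincreasing order, followed by zeros. By the rearrangement inequality, the inner sum is at most $\sum_su_sw_s$. The partial sums of the two lists are at most $\min\{s\alpha,a\}$ and $\min\{s\alpha,b\}$. The lists $u^\star,w^\star$ of $\pi^\star$ attain these bounds, and both are nonincreasing in the natural order of its coalitions. Summing by parts twice yields
$$\sum_su_sw_s\le\sum_su^\star_sw_s\le\sum_su_s^\star w_s^\star .\qquad\square$$

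Let $\mathbf z,\mathbf y\in[0,1]^M$, with $\mathbf y$ nonincreasing. We write $\mathbf z\preceq\mathbf y$ if, for every $j$, each product of $j$ entries of $\mathbf z$ at distinct positions is at most $y_1\cdots y_j$. Let $\mathbf q(\pi)$ list the probabilities of the internal pairs of $\pi$ in nonincreasing order, padded with zeros to length $\binom n2$.

**Lemma 3.** *If $W$ is monotone totally positive, then $\mathbf q(\pi)\preceq\mathbf q(\pi^\star)$ for every partition $\pi$.*

*Proof.* Write $\mathbf z=\mathbf q(\pi)$ and $\mathbf y=\mathbf q(\pi^\star)$. Fix $j$ and $\theta>y_j$, and let $g(a,b)=\log\max\{W(p_a,p_b)/\theta,1\}$. This function is symmetric, nonnegative and nonincreasing.

For the remaining hypothesis of Lemma 2, consider nonnegative numbers with $w_1\ge w_2,w_3$ and $w_1w_4\ge w_2w_3$. We need
$$\max\{w_1,\theta\}\max\{w_4,\theta\}\ge\max\{w_2,\theta\}\max\{w_3,\theta\}.$$
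If $w_2,w_3\ge\theta$, this follows from $w_1w_4\ge w_2w_3$. Otherwise, one factor on the right equals $\theta$ and the other is at most $\max\{w_1,\theta\}$.

Lemma 2 now gives
$$\prod_{i\le j}\frac{z_i}\theta\le\exp\sum_{P(\pi)}g\le\exp\sum_{P(\pi^\star)}g=\prod_{i\le j}\frac{\max\{y_i,\theta\}}{\theta}.$$
Multiply by $\theta^j$ and let $\theta$ decrease to $y_j$. □

For a list $\mathbf y$, let $Z(\mathbf y)$ be a sum of independent Bernoulli variables whose means are the entries of $\mathbf y$. An *elementary move* on a list is one of two operations:

- lowering one entry;
- replacing two entries $a>b$ by $z$ and $ab/z$, where $a\ge z>b$.

The second operation preserves the product of the two entries and lowers their sum by $(a-z)(z-b)/z\ge0$. Hence no move increases the sum of the entries or the sum of their squares.

Suppose that a move turns $\mathbf y$ into $\tilde{\mathbf y}$ and lowers the sum by $d$. Let $\mathbf r$ list the untouched entries. The sum of the affected Bernoulli variables keeps its probability of being $2$, so the move transfers mass $d$ from the value $1$ to the value $0$. Thus, for every integer $k$,
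$$\mathbb P[Z(\mathbf y)\ge k]-\mathbb P[Z(\tilde{\mathbf y})\ge k]=d\cdot\mathbb P[Z(\mathbf r)=k-1]\ge0.\tag{1}$$

**Lemma 4.** *Let $\mathbf y\in[0,1]^M$ be nonincreasing, and let $0\le z\le y_1$. There is a nonincreasing $\mathbf y'\in[0,1]^{M-1}$, depending only on $\mathbf y$ and $z$, such that:*

1. *up to order, $(z,\mathbf y')$ arises from $\mathbf y$ by an elementary move;*
2. *$(z,z_2,\dots,z_M)\preceq\mathbf y$ implies $(z_2,\dots,z_M)\preceq\mathbf y'$.*

*Proof.* If $z\le y_M$, take $\mathbf y'=(y_1,\dots,y_{M-1})$. Otherwise, choose $i$ with $y_i\ge z>y_{i+1}$. Obtain $\mathbf y'$ by replacing $y_i,y_{i+1}$ with the single entry $y_iy_{i+1}/z\in[y_{i+1},y_i]$. Part (1) is immediate.

For part (2), consider a product of $j$ of the entries $z_2,\dots,z_M$. If $j<i$, it is at most $y_1\cdots y_j=y'_1\cdots y'_j$. If $j\ge i$, including the factor $z$ shows that it is at most $y_1\cdots y_{j+1}/z=y_1'\cdots y_j'$. □

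Because $\mathbf y'$ does not depend on $z_2,\dots,z_M$, these entries may be chosen adaptively.

**Lemma 5.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_M$ be a filtration of a finite probability space. Let $\xi_s\in\{0,1\}$ be $\mathcal F_s$-measurable, and put $z_s=\mathbb E[\xi_s\mid\mathcal F_{s-1}]$. If $(z_1,\dots,z_M)\preceq\mathbf y$ almost surely for a fixed $\mathbf y$, then $Z(\mathbf y)$ stochastically dominates $\sum_s\xi_s$.*

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Condition on an atom of $\mathcal F_0$, so that $z_1$ is a constant $z\le y_1$. Take $\mathbf y'$ from Lemma 4. On every atom of $\mathcal F_1$, the induction hypothesis shows that $Z(\mathbf y')$ dominates the conditional law of $\sum_{s\ge2}\xi_s$. Hence, for every integer $k$,
$$\mathbb P\Big[\sum_s\xi_s\ge k\Big]\le z\,\mathbb P[Z(\mathbf y')\ge k-1]+(1-z)\,\mathbb P[Z(\mathbf y')\ge k]=\mathbb P[Z(z,\mathbf y')\ge k].$$
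By (1), the right side is at most $\mathbb P[Z(\mathbf y)\ge k]$. □

We can now prove our first main result.

**Theorem 6.** (**RC's Optimality for Welfare Maximization**) *Let $W$ be monotone totally positive, as in the CLV model. For all $\alpha\ge2$, all $\mathbf p\in[0,1]^n$, every informed algorithm $\mathcal B$, and every $k$,*
$$\mathbb P[\mathcal{SW}(\mathcal B)\ge k]\le\mathbb P[\mathcal{SW}(\mathrm{RC})\ge k].$$

*Proof.* By conditioning on its random choices, we may assume that $\mathcal B$ is deterministic. We expose the graph as $\mathcal B$ runs. After each placement, expose the newly created internal pairs one at a time. Then expose the remaining pairs between the newcomer and the agents already placed.

Let $M=\binom n2$. Let $e_s$ be the $s$-th internal pair exposed, and let $\xi_s$ indicate that it is an edge. Let $\mathcal F_{s-1}$ record the history just before $e_s$ is exposed. If there is no $s$-th internal pair, set $\xi_s=0$ and record the entire history.

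The history determines $e_s$, and this pair has not yet been exposed. Thus $z_s=q_{e_s}$ when $e_s$ exists, and $z_s=0$ otherwise. In every run, $(z_s)$ is therefore a permutation of $\mathbf q(\pi)$, where $\pi$ is the output of that run. By Lemmas 3 and 5, $X(\pi)=\sum_s\xi_s$ is dominated by $Z(\mathbf q(\pi^\star))$, which has the law of $X(\pi^\star)$. □

In particular, $\mathrm{OPT}=2\mu^\star$. Since $\mathbb E\xi_s=\mathbb Ez_s$, the proof also shows that the output $\pi$ of any informed algorithm satisfies, for any kernel,
$$\mathbb E[X(\pi)]=\mathbb E[\mu(\pi)].\tag{2}$$

For a fixed $\mathbf p$, the partition $\pi^\star$ can be hard-wired into an online algorithm. So in the CLV model, having gap $0$ is exactly the welfare guarantee claimed in [9, Theorem 5]. Theorem 6 confirms that claim when the weights are positive and arrive in nonincreasing order, since MPCF then outputs $\pi^\star$.

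#### 4.2.1 When a Stochastically Optimal Algorithm Exists

Many variants of the CLV model apply a function to the product $p_ip_j$. Within this family, the hypothesis of Theorem 6 is also necessary.

**Theorem 7.** (**Characterization of Stochastic Optimality**) *Fix $\alpha\ge2$. Let $W(x,y)=f(xy)$, where $f:[0,1]\to[0,1]$ is continuous and strictly increasing. The following are equivalent:*

1. *for all $n$ and $\mathbf p$, some informed algorithm is stochastically optimal;*
2. *$u\mapsto\log f(e^u)$ is convex on $(-\infty,0]$;*
3. *for all $n$ and $\mathbf p$, RC is stochastically optimal.*

*Proof.* Under (2), the inequality of Definition 2 holds for positive arguments by convexity, and for all arguments by continuity. So Theorem 6 gives (3). Clearly (3) implies (1).

Suppose that (2) fails. For $0<s<t\le1$, put $a=f(s)$, $b=f(t)$ and $c=f(\sqrt{st})$. The ratio
$$\frac{c-\sqrt{ab}}{(a+b)/2-\sqrt{ab}}$$
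is continuous on this connected set of pairs $(s,t)$. It is positive somewhere, since a continuous midpoint convex function is convex. It is less than $1$ for $t=1$ and small $s$, since $f(0)<(f(0)+f(1))/2$. Hence it takes a value in $(0,1)$. For the corresponding pair,
$$c^2>ab>0\qquad\text{and}\qquad2c<a+b.$$

Take $\alpha$ agents of weight $\sqrt s$ and $\alpha$ agents of weight $\sqrt t$. Consider a partition into two full coalitions, one of which has $j$ agents of the first kind. It has $2j(\alpha-j)$ internal pairs of probability $c$, and $\binom\alpha2-j(\alpha-j)$ pairs of each of the probabilities $a$ and $b$. Call it *mixed* if $0<j<\alpha$, and *pure* otherwise. Since $2c<a+b$, no mixed partition maximizes $\mu$.

A stochastically optimal algorithm maximizes expected welfare. By equation (2), it almost surely outputs a maximizer of $\mu$, and so it avoids mixed partitions. The event $X=\alpha(\alpha-1)$ requires two full coalitions that are cliques. For this algorithm, it can therefore occur only if both coalitions of the pure partition are cliques, which has probability $(ab)^{\binom\alpha2}$. A fixed partition with $j=1$ achieves the event with the larger probability $(ab)^{\binom\alpha2}(c^2/ab)^{\alpha-1}$. Thus statement (1) fails. □

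For example, take $f(s)=1-e^{-s}$, as in the Norros-Reittu model [19], or $f(s)=s/(1+s)$. In both cases $\log f(e^u)$ is strictly concave, so some weight vectors admit no stochastically optimal algorithm.

### 4.3 Near-Optimality of AWC without Lookahead

We return to the CLV model for the rest of the paper. We first relate the gap to the loss in expected welfare, in both directions.

**Lemma 8.** *Let $\mathcal A$ be an algorithm that observes no edges, and let $\pi$ be its output. Put $\Delta=\mu^\star-\mu(\pi)$ and $\nu=\max\{1,\sqrt{\mu^\star}\}$. Then $\Delta\ge0$ and*
$$\frac3{32}\,\mathbb E\min\Big\{1,\frac\Delta\nu\Big\}\le\operatorname{gap}(\mathcal A,\mathbf p)\le\frac{\operatorname{Reg}(\mathcal A,\mathbf p)}{\max\{2,\sigma\}}.$$

*Proof.* For a fixed partition $\pi$ and an integer $k$, let
$$D_\pi(k)=\mathbb P[X(\pi^\star)\ge k]-\mathbb P[X(\pi)\ge k].$$
The output of $\mathcal A$ is independent of the graph. By Theorem 6, its gap is $\max_k\mathbb E D_\pi(k)$ and its regret is $2\mathbb E\Delta$.

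Fix $\pi$. By Lemma 3 and repeated use of Lemma 4, a sequence of elementary moves turns $\mathbf q(\pi^\star)$ into $\mathbf q(\pi)$. Let move $s$ lower the sum by $d_s\ge0$ and leave the entries $\mathbf r_s$ untouched. By (1),
$$D_\pi(k)=\sum_sd_s\,\mathbb P[Z(\mathbf r_s)=k-1],\qquad\sum_sd_s=\Delta.\tag{3}$$

*Upper bound.* Equation (3) gives $D_\pi(k)\le\Delta$. It remains to prove $D_\pi(k)\le2\Delta/\sigma$ when $\sigma>2$, and we may assume that $\Delta<\sigma/2$.

Every intermediate list has sum at least $\mu^\star-\Delta$, and its sum of squares is at most that of $\mathbf q(\pi^\star)$. Deleting at most two entries lowers the variance by at most $1/2$. Hence
$$\operatorname{Var}Z(\mathbf r_s)\ge\sigma^2-\Delta-\tfrac12\ge\sigma^2/4.$$
We have $|1-q+qe^{\mathrm i\theta}|^2=1-4q(1-q)\sin^2(\theta/2)$. By Fourier inversion, a Bernoulli sum of variance $v>0$ therefore takes any given value with probability at most
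$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(\theta/2)}\,d\theta\le\frac1{2\pi}\int_{\mathbb R}e^{-2v\theta^2/\pi^2}\,d\theta\le\frac1{\sqrt v}.$$
Each probability in (3) is thus at most $2/\sigma$, as required.

*Lower bound.* Consider the moves that start from a list whose sum exceeds $\mu^\star-\nu$. Their values $d_s$ add up to at least $\min\{\Delta,\nu\}$. For each such move, $Z(\mathbf r_s)$ has mean in $[\mu^\star-\nu-2,\mu^\star]$ and variance at most $\nu^2$. By Chebyshev's inequality, it lies in
$$J=\mathbb Z\cap[\mu^\star-5\nu,\ \mu^\star+2\nu]$$
with probability at least $3/4$. So (3) yields $\sum_{k-1\in J}D_\pi(k)\ge\frac34\min\{\Delta,\nu\}$. The set $J$ does not depend on $\pi$ and has at most $8\nu$ elements. Take expectations and choose the best $k$. □

We next express the regret through the loss. The *padded list* of a coalition $C$ consists of its weights and $\alpha-|C|$ zeros. Then $L_{\mathbf p}(C)$ is the sum of the squared differences over all pairs in this list. Equivalently, it is $\alpha^2$ times the variance of the list. This gives two bounds:

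- **(L1)** If the padded list lies in an interval of length $\ell$, then $0\le L_{\mathbf p}(C)\le\alpha^2\ell^2/4$.
- **(L2)** If $|C|=\alpha$, then $L_{\mathbf p}(C)\le\alpha\sum_{i\in C}(b-p_i)^2$ for every $b$.

Let $V=\sum_ip_i^2(1-p_i^2)$.

**Lemma 9.** *Every partition $\pi$ satisfies*
$$L_{\mathbf p}(\pi)-\alpha^2\rho^2/4\le2\mu^\star-2\mu(\pi)\le L_{\mathbf p}(\pi).$$
*Moreover, $V\le4\sigma^2/\alpha+\alpha\rho^2/2$.*

*Proof.* Expanding the square in the definition of the loss gives
$$2\mu(\pi)=(\alpha-1)\sum_ip_i^2-L_{\mathbf p}(\pi).\tag{4}$$
The padded lists of $\pi^\star$ span intervals of total length at most $\rho$. By (L1), $0\le L_{\mathbf p}(\pi^\star)\le\alpha^2\rho^2/4$. This proves the first claim.

Now apply (4) to $\pi^\star$ with the weights $\mathbf p$ and with the weights $\mathbf p^2=(p_i^2)_i$, and subtract:
$$2\sigma^2=(\alpha-1)V-L_{\mathbf p}(\pi^\star)+L_{\mathbf p^2}(\pi^\star)\ge\alpha V/2-\alpha^2\rho^2/4.\qquad\square$$

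**Lemma 10.** *The output $\pi$ of AWC satisfies $L_{\mathbf p}(\pi)\le3\alpha^2\rho^2+61\,\alpha^{5/3}\rho^{4/3}V^{1/3}$.*

*Proof.* Agents of weight $0$ cause no loss, so assume that $\rho>0$. Let $R\le1$ be the power of two with $\rho\le R<2\rho$. Only cells inside $(0,R]$ receive agents.

Consider the coalitions formed in a cell $(a,b]$. All but the last have total loss below $\alpha^2b^2/4$, since the cell had not yet split. The last has loss at most $\alpha^2b^2/4$ by (L1). So the cell causes loss at most $\alpha^2b^2/2$.

The values $b^2$ of the initial cells inside $(0,R]$ sum to $4R^2/3$. Every other cell is a half of a split cell. Hence
$$L_{\mathbf p}(\pi)\le\tfrac23\alpha^2R^2+\alpha^2\sum_{(a,b]\text{ split}}b^2.\tag{5}$$

Each cell has the form $I=(a,b]=((j-1)2^{-h},j2^{-h}]$ with $j\ge2$, so $a\ge b/2$. Define its *score* as $s(I)=j^2(1-a)>0$. We fix $\lambda>0$ and bound the sum in (5) separately for scores above and below $\lambda$.

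*Scores above $\lambda$.* Let $I$ be a split cell, and let $N_I$ be the set of agents placed through it. The sets $N_I$ are disjoint, and each is a union of full coalitions. For $p\in I$,
$$(b-a)(1-p)-(b-p)(1-a)=(p-a)(1-b)\ge0.$$
Together with $b-p\le b-a=2^{-h}$, this gives $(b-p)^2\le4^{-h}(1-p)/(1-a)$. By the splitting rule and (L2),
$$\frac{\alpha^2b^2}4\le\alpha\sum_{i\in N_I}(b-p_i)^2\le\frac{\alpha\,4^{-h}}{1-a}\sum_{i\in N_I}(1-p_i).$$
Thus $\sum_{i\in N_I}(1-p_i)\ge\alpha s(I)/4$. Since $p_i\ge b/2$, we obtain
$$\sum_{i\in N_I}p_i^2(1-p_i^2)\ge\alpha\,s(I)\,b^2/16.$$
If $V=0$, no cell splits and (5) proves the lemma. Otherwise, the split cells of score above $\lambda$ contribute at most $16V/(\alpha\lambda)$ to the sum.

*Scores at most $\lambda$, with $b\le1/2$.* Here $s(I)\ge j^2/2$, so $j\le\sqrt{2\lambda}$. For a fixed $j$, the possible values of $b\le R$ form a geometric sequence whose squares sum to at most $4R^2/3$. These cells contribute at most $2R^2\sqrt\lambda$.

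*Scores at most $\lambda$, with $b>1/2$.* Such cells occur only if $R=1$. Write $1-a=i2^{-h}$ for a positive integer $i$. Since $j>2^{h-1}$, we have $s(I)\ge2^hi/4$. There are thus at most $\min\{2^h,4\lambda2^{-h}\}$ such cells for each $h$. Splitting the sum over $h$ at $2^h=2\sqrt\lambda$ bounds their total number by $8\sqrt\lambda$.

Altogether, the sum in (5) is at most $10R^2\sqrt\lambda+16V/(\alpha\lambda)$. For $\sqrt\lambda=2(V/(\alpha R^2))^{1/3}$, this equals $24R^{4/3}(V/\alpha)^{1/3}$. Substituting into (5) and using $R<2\rho$ completes the proof. □

Our second main result follows.

**Theorem 11.** (**AWC's Near-Optimality for Welfare Maximization**) *AWC is deterministic and causal. In the CLV model, for all $\alpha\ge2$ and $\mathbf p\in[0,1]^n$,*
$$\operatorname{Reg}(\mathrm{AWC},\mathbf p)\le\min\Big\{64\rho^2\alpha^{5/3}n^{1/3},\ \ 100\big((\alpha\rho)^2+(\alpha\rho)^{4/3}\sigma^{2/3}\big)\Big\}.$$
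*If $\sigma>0$, then for every informed algorithm $\mathcal B$ and every $k$,*
$$\mathbb P[\mathcal{SW}(\mathcal B)\ge k]\le\mathbb P[\mathcal{SW}(\mathrm{AWC})\ge k]+200\Big(\frac{\alpha^4\rho^4}{\sigma}\Big)^{1/3}.$$

*Proof.* By Lemma 9, the regret is at most the loss bounded in Lemma 10. For $n\ge\alpha$, the first regret bound follows from $V\le n\rho^2$. For $n<\alpha$, it follows from $\mathrm{OPT}\le n^2\rho^2$. The second regret bound follows from $V^{1/3}\le(4\sigma^2/\alpha)^{1/3}+(\alpha\rho^2/2)^{1/3}$.

Put $\eta=(\alpha^4\rho^4/\sigma)^{1/3}$. If $\sigma\ge\alpha\rho$, the regret is at most $200\eta\sigma$, so Lemma 8 bounds the gap by $200\eta$. If $\sigma<\alpha\rho$, then $\eta>\alpha\rho$ and the regret is at most $200(\alpha\rho)^2$. Lemma 8 then bounds the gap by $\min\{1,100(\alpha\rho)^2\}\le10\alpha\rho\le10\eta$. □

Since $\sigma^2\le\mathrm{OPT}$, AWC obtains a $1-o(1)$ fraction of $\mathrm{OPT}$ whenever $\mathrm{OPT}/(\alpha\rho)^2\to\infty$. On the instances of Theorem 1(1), with $\alpha$ and $\varepsilon$ fixed, its gap is $O(n^{-1/6})$. The gap of MPCF on those instances stays at least $1-\alpha\varepsilon$.

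#### 4.3.1 A Matching Lower Bound

Call an algorithm *weakly informed* if, in addition to the information of a causal algorithm, it knows $n$ and $\sum_ip_i$ in advance. MPCF is weakly informed.

Such an algorithm faces a trade-off. If it keeps many coalitions about half full, it suffers when the weights suddenly drop. If it keeps few, it must often group agents of different weights.

**Lemma 12.** *Let $n\ge8\alpha$ and $\gamma\in(0,1]$. For every randomized weakly informed algorithm, there is $\mathbf p\in[\gamma/8,3\gamma/4]^n$ for which its output $\pi$ satisfies*
$$\mathbb P\big[L_{\mathbf p}(\pi)\ge10^{-4}\gamma^2\alpha^{5/3}n^{1/3}\big]\ge1/32.$$

*Proof.* The loss is homogeneous of degree two, so by rescaling the input we may assume that $\gamma=1$. Set
$$m=\lfloor n/8\rfloor,\qquad\kappa=\frac{(m/\alpha)^{1/3}}{40},\qquad B=\frac{\alpha^2\kappa}{100},\qquad\delta=\frac1{400\kappa}.$$
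Then $m\ge\alpha$ and $m\ge n/12$, so $B\ge10^{-4}\alpha^{5/3}n^{1/3}$.

Draw $x_1,\dots,x_m$ independently and uniformly from $[1/2,3/4]$. For $t\in[m]$, let $\mathbf p^{(t)}$ consist of $x_1,\dots,x_t$, followed by $n-t$ copies of
$$\frac{n/4-(x_1+\dots+x_t)}{n-t}\in[1/8,1/4].$$
All these vectors have length $n$ and sum $n/4$. The input is $\mathbf p^{(T)}$, where $T$ is independent and uniform in $[m]$. By averaging, it suffices to show that every deterministic algorithm has loss at least $B$ with probability at least $1/32$ on this random input.

For $t\le T$, the algorithm's partition $\pi^t$ after $t$ arrivals depends only on $x_1,\dots,x_t$. Hence there is a single sequence $\pi^0,\dots,\pi^m$, which does not depend on $T$. Define
$$Q_t=\sum_{\{i,j\}\in P(\pi^t)}(x_i-x_j)^2,\qquad U_t=\sum_{C\in\pi^t}|C|(\alpha-|C|).$$
On the input $\mathbf p^{(t)}$, each place that is free at time $t$ either stays empty or receives a weight of at most $1/4$. The final loss is therefore at least $Q_t+U_t/16$. Call time $t$ *costly* if $Q_t+U_t/16\ge B$, and *cheap* otherwise. Time $0$ is cheap.

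Call a coalition *medium* if its size lies in $[\alpha/4,3\alpha/4]$. Such a coalition contributes at least $3\alpha^2/16$ to $U_t$. At a cheap time, there are thus at most $\kappa$ medium coalitions.

Call arrival $t$ *lucky* if time $t-1$ is cheap and $x_t$ is within $\delta$ of the mean weight of some medium coalition of $\pi^{t-1}$. Given the past, this has probability at most $8\kappa\delta=1/50$. By Markov's inequality, with probability at least $3/4$ there are at most $m/12$ lucky arrivals. We claim that more than $m/24$ times are then costly. This proves the lemma, since $\frac34\cdot\frac1{24}=\frac1{32}$.

Suppose instead that at most $m/24$ times are costly. The last cheap time $\tau$ then satisfies $\tau\ge23m/24$. An agent in a coalition of size at most $3\alpha/4$ contributes at least $\alpha/4$ to $U_\tau<16B$. So there are at most $64B/\alpha\le\alpha\kappa\le m/40$ such agents. At least $3m/4$ agents thus belong to larger coalitions of $\pi^\tau$, and there are at least $3m/(4\alpha)$ of those coalitions.

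Each of these coalitions was joined once at every integer size in $[\alpha/4,3\alpha/4]$. There are at least $\lfloor\alpha/2\rfloor\ge\alpha/3$ such sizes. Hence at least $m/4$ arrivals up to time $\tau$ joined a medium coalition. At most $m/24$ of them followed a costly time, and at most $m/12$ were lucky.

This leaves at least $m/8$ arrivals $t$ that joined a medium coalition $C$ whose mean weight $\bar x_C$ was more than $\delta$ away from $x_t$. Each of them increased $Q$ by
$$\sum_{j\in C}(x_t-x_j)^2\ge|C|(x_t-\bar x_C)^2\ge\alpha\delta^2/4.$$
Using $m=64000\,\alpha\kappa^3$, we get $Q_\tau\ge m\alpha\delta^2/32=\alpha^2\kappa/80>B$. This contradicts the cheapness of $\tau$. □

**Theorem 13.** (**Optimal Rates without Lookahead**) *There is an absolute constant $C_0$ such that the following holds in the CLV model, for all $\alpha\ge2$, $n\ge C_0\alpha$ and $\gamma\in(0,1]$. Let $\mathcal A$ range over randomized weakly informed algorithms, and let $\mathbf p$ range over $[\gamma/8,3\gamma/4]^n$. Then*
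$$\inf_{\mathcal A}\sup_{\mathbf p}\operatorname{Reg}(\mathcal A,\mathbf p)=\Theta\big(\gamma^2\alpha^{5/3}n^{1/3}\big),$$
$$\inf_{\mathcal A}\sup_{\mathbf p}\operatorname{gap}(\mathcal A,\mathbf p)=\Theta\Big(\min\big\{1,\ \gamma^2\alpha^{5/3}n^{1/3},\ \gamma\,\alpha^{7/6}n^{-1/6}\big\}\Big).$$
*The implied constants are absolute. AWC attains both rates without knowing $n$, $\gamma$ or the total weight.*

*Proof.* Let $H=\gamma^2\alpha^{5/3}n^{1/3}$ and $S=\gamma\sqrt{\alpha n}$. The two claimed rates are $H$ and $\min\{1,H/\max\{1,S\}\}$.

The partition $\pi^\star$ has between $\alpha n/8$ and $\alpha n/2$ internal pairs, each with probability in $[\gamma^2/64,\,9\gamma^2/16]$. Hence $\sigma\ge S/35$ and $\mu^\star\le S^2$. The upper bounds now follow from the first regret bound of Theorem 11 and from Lemma 8.

For the lower bounds, take $\mathbf p$ from Lemma 12. Choose $C_0$ so that $\alpha^2\gamma^2/4\le10^{-4}H/2$ whenever $n\ge C_0\alpha$. By Lemma 9, the nonnegative variable $\Delta=\mu^\star-\mu(\pi)$ is at least $10^{-4}H/4$ with probability at least $1/32$. The regret is therefore $2\mathbb E\Delta=\Omega(H)$. Since $\nu\le\max\{1,S\}$, Lemma 8 gives the lower bound on the gap. □

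**Remark 1.** (Pairwise Predictions) *AWC can also be run when only the predictions $\varphi_t(\{j\})=p_tp_j$ for $j<t$ are available. If two of them are positive, say for $i$ and $j$, then $p_t^2=(p_tp_i)(p_tp_j)/(p_ip_j)$. Any other agent is left alone. At most two such agents have positive weight, so the bound of Lemma 10 grows by at most $2(\alpha-1)\rho^2$. Only the constants in Theorem 11 are affected.*

**Remark 2.** (Noisy Predictions) *Suppose that $n\ge\alpha$ and that AWC is run on estimates $\hat{\mathbf p}\in[0,1]^n$ that do not depend on the realized edges. The map $\mathbf x\mapsto L_{\mathbf x}(\pi)$ is a positive semidefinite quadratic form bounded by $\alpha\|\mathbf x\|_2^2$. By Lemmas 9 and 10, the regret is thus at most*
$$2L_{\hat{\mathbf p}}(\pi)+2L_{\mathbf p-\hat{\mathbf p}}(\pi)\le128\,\alpha^{5/3}n^{1/3}+2\alpha\|\mathbf p-\hat{\mathbf p}\|_2^2.$$

## 5 Conclusions and Future Work

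With hidden CLV friendships, stochastic optimality comes from grouping agents of similar weight. Rank predictions achieve it exactly, even against competitors that adapt to observed friendships. The information available to MPCF does not suffice for exact optimality. For that information, and for $n/\alpha$ above an absolute constant, we determined the best worst-case gap and regret up to constant factors, which we did not optimize.

Our lower bound relies on an abrupt drop in the weights, so a random arrival order with known $n$ may allow better rates. It also remains to find the optimal causal rates for other totally positive kernels, and the best guarantees when an agent's friendships are revealed before she is placed.
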